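\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{{\sf N}}
\newcommand{\A}{{\sf A}}
\newcommand{\R}{{\sf R}}
\title{Blameless Formulae in Security Games:\\ A Short Proof of Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao proved that their logic of blameworthiness in security games is strongly complete. This paper gives a simpler proof of the same theorem. The proof represents an action of the defender by a set of formulae for which the attacker provably cannot be blamed, and it needs no auxiliary modality. The same idea shows that two of the seven modal axioms are derivable from the rest of the system.
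\end{abstract}

\section{Introduction}

This paper revisits the completeness theorem of Naumov and Tao~\cite{nt} for blameworthiness in security games. In these games the defender acts first, and the attacker responds knowing what he has chosen. Formula $\A\phi$ says that the attacker is to blame for $\phi$: it is true, but a different response would have made it false. Formula $\N\phi$ says that $\phi$ is true however the two players act.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
Ranger \textbackslash\ Poacher & North & South\\ \hline
Patrol the North & $\neg p$ & $p$\\
Stay at the base & $p$ & $p$
\end{tabular}
\caption{A game in which $p$ means ``an animal is lost''.}\label{example}
\end{figure}

To see the idea of the proof, take the game in Figure~\ref{example}, where a ranger defends a park against a poacher. If the ranger patrols, then the poacher is to blame whenever an animal is lost, so $p\to\A p$ is true throughout the first row. If the ranger stays at the base, then both responses lead to a loss, so $p\to\A p$ is false throughout the second row. The value of this formula thus depends on the defender alone, and the attacker is never to blame for it. We call a formula $\beta$ \emph{blameless} when $\neg\A\beta$ is provable. In our canonical game, an action of the defender is simply the set of blameless formulae that it makes true.

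The proof in~\cite{nt}, which is the only earlier proof of this theorem that we know, takes another route. It introduces a modality $\R\phi$ equivalent to $\phi\wedge\neg\A\phi$, derives the S5 laws for $\R$, and builds the canonical game from $\R$. Modalities $\N$ and $\R$ satisfy Xu's axioms for single-agent STIT logic~\cite[Chapter~17]{bpx}; see also~\cite{bht}. One could therefore import completeness by a translation, as Yago~\cite{yago} does for the minimal logic of essence. That approach would still require the derivations for $\R$, and it would leave the construction of the model to a cited theorem. Our proof uses only propositional logic and Lindenbaum's lemma as background. It differs from the proof in~\cite{nt} in three ways.
\begin{enumerate}
\item It does not derive the S5 laws for an auxiliary modality, a replacement rule for $\A$, or positive introspection for $\N$. These derivations take up most of Lemmas 7 and 12--18 of~\cite{nt}. The first two become unnecessary because the blameless formulae form one fixed set, and the only two facts that we need about this set can be read off the axioms.
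\item It consists of three short lemmas and a truth lemma, in place of fourteen lemmas with five inner claims. Neither count includes Lindenbaum's lemma, which both proofs use.
\item It never uses the Unavoidability axiom. A short extra argument removes the Conjunction axiom as well (Corollary~\ref{redundant}).
\end{enumerate}

Several ingredients come from earlier work. The method of canonical models and the treatment of $\N$ are standard~\cite{brv}, and our set $\Omega$ is the one used in~\cite{nt}. Describing an S5 operator by its fixed elements goes back to Halmos's work on monadic algebras~\cite{halmos}; blameless formulae play the role of those elements. Modality $\A$ has the truth condition of the accident operator studied by Marcos~\cite{marcos}, Steinsvold~\cite{steinsvold}, and Fan~\cite{fan}, and conditional forms of the No Blame axiom occur in that literature~\cite[Propositions 9 and 10]{fan}. The contribution here is the observation that the axioms of~\cite{nt}, as they stand, support a construction from fixed elements.

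\section{Syntax and Semantics}

The language, the semantics, and the axioms are those of~\cite{nt}. The set $\Phi$ of formulae is generated from an arbitrary set of propositional variables by
$$\phi := p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\N\phi\;|\;\A\phi.$$
The other Boolean connectives are the usual abbreviations.

\begin{definition}\label{game}
A game $(\mathcal D,\{\mathcal A_d\}_{d\in\mathcal D},\pi)$ consists of
\begin{enumerate}
\item a set $\mathcal D$ of the defender's actions,
\item a nonempty set $\mathcal A_d$ of the attacker's responses to each $d\in\mathcal D$,
\item a set $\pi(p)$ of profiles for each variable $p$, where a profile is a pair $(d,a)$ with $d\in\mathcal D$ and $a\in\mathcal A_d$.
\end{enumerate}
\end{definition}

\begin{definition}\label{sat}
Truth under a profile $(d,a)$ of a game is given by these clauses:
\begin{enumerate}
\item $(d,a)\Vdash p$ iff $(d,a)\in\pi(p)$,
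\item $(d,a)\Vdash\neg\phi$ iff $(d,a)\nVdash\phi$,
\item $(d,a)\Vdash\phi\to\psi$ iff $(d,a)\nVdash\phi$ or $(d,a)\Vdash\psi$,
\item $(d,a)\Vdash\N\phi$ iff $\phi$ is true under every profile of the game,
\item $(d,a)\Vdash\A\phi$ iff $(d,a)\Vdash\phi$ and $(d,a')\nVdash\phi$ for some $a'\in\mathcal A_d$.
\end{enumerate}
\end{definition}

\section{Axioms}

The axioms are all propositional tautologies in $\Phi$ and all instances of the schemes below.
\begin{enumerate}
\item Truth: $\N\phi\to\phi$ and $\A\phi\to\phi$,
\item Negative Introspection: $\neg\N\phi\to\N\neg\N\phi$,
\item Distributivity: $\N(\phi\to\psi)\to(\N\phi\to\N\psi)$,
\item Unavoidability: $\N\phi\to\neg\A\phi$,
\item Strict Conditional: $\N(\phi\to\psi)\to(\A\psi\to(\phi\to\A\phi))$,
\item Conjunction: $\A(\phi\wedge\psi)\to(\A\phi\vee\A\psi)$,
\item No Blame: $\neg\A(\phi\to\A\phi)$.
\end{enumerate}
A formula $\phi$ is a \emph{theorem}, written $\vdash\phi$, if it can be obtained from the axioms by Modus Ponens and Necessitation (from $\psi$ infer $\N\psi$). Notation $Y\vdash\phi$ means that Modus Ponens alone yields $\phi$ from theorems and members of $Y$.

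\begin{definition}\label{blameless}
A formula $\beta$ is blameless if $\vdash\neg\A\beta$.
\end{definition}

We need two facts about this notion. The first is the No Blame axiom itself, and the second is immediate from the contrapositive of the Conjunction axiom.
\begin{itemize}
\item[(B1)] Every formula of the form $\phi\to\A\phi$ is blameless.
\item[(B2)] The conjunction of two blameless formulae is blameless.
\end{itemize}

\section{Soundness}

Soundness is proved in~\cite{nt} and plays no part in the proof of completeness. We recall the argument because Corollary~\ref{redundant} uses it.

\begin{lemma}\label{sound}
Every theorem is true under every profile of every game.
\end{lemma}
\begin{proof}
By Definition~\ref{sat}, the tautologies and axioms 1--4 are valid, and both rules preserve validity. The Strict Conditional axiom is valid because, when $\N(\phi\to\psi)$ is true, a response that falsifies $\psi$ also falsifies $\phi$. The Conjunction axiom is valid because a response that falsifies $\phi\wedge\psi$ falsifies one of the conjuncts. For the No Blame axiom, fix an action $d$. If $\phi$ is true under all responses to $d$, then $\phi\to\A\phi$ is false under all of them. Otherwise, it is true under all of them. In both cases $\A(\phi\to\A\phi)$ is false.
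\end{proof}

\section{Completeness}

We first recall the propositional background, then construct the canonical game, and finally deduce the theorem.

\subsection{Preliminaries}

Relation $Y\vdash\phi$ is classical propositional derivability from $Y$ and the theorems, so it satisfies the deduction theorem. A set is \emph{consistent} if it does not derive both a formula and its negation. A maximal consistent set contains all theorems and is closed under Modus Ponens. It contains $\neg\phi$ iff it omits $\phi$, and it contains $\phi\to\psi$ iff it omits $\phi$ or contains $\psi$. We use these facts without comment. We also use the following standard statement, whose nontrivial direction is obtained by extending $Y\cup\{\neg\phi\}$ with Zorn's lemma.

\medskip
\noindent\textbf{Lindenbaum's lemma.} \emph{$Y\vdash\phi$ iff $\phi$ belongs to every maximal consistent set that includes $Y$.}

\subsection{Canonical Security Game}

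Fix a maximal consistent set $X$. Put $T=\{\phi\;|\;\N\phi\in X\}$, and let $\Omega$ be the family of all maximal consistent sets that include $T$. For $\omega\in\Omega$, let
$$b(\omega)=\{\beta\in\omega\;|\;\beta\text{ is blameless}\}.$$

\begin{definition}\label{canonical}
The canonical game $G(X)$ is given by
\begin{enumerate}
\item $\mathcal D=\{b(\omega)\;|\;\omega\in\Omega\}$,
\item $\mathcal A_d=\{\omega\in\Omega\;|\;b(\omega)=d\}$,
\item $\pi(p)=\{(b(\omega),\omega)\;|\;\omega\in\Omega,\ p\in\omega\}$.
\end{enumerate}
\end{definition}

Each set $\mathcal A_d$ is nonempty by construction, and the profiles of $G(X)$ are exactly the pairs $(b(\omega),\omega)$ with $\omega\in\Omega$. The next lemma is the familiar S5 argument for $\N$. The two lemmas after it deal with $\A$.

\begin{lemma}\label{N lemma}
For each $\omega\in\Omega$ and each formula $\phi$, $\N\phi\in\omega$ iff $T\vdash\phi$.
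\end{lemma}
\begin{proof}
Set $T$ contains all theorems by the Necessitation rule, and it is closed under Modus Ponens by the Distributivity axiom. Hence, $T\vdash\phi$ iff $\N\phi\in X$. It remains to show that $\N\phi\in\omega$ iff $\N\phi\in X$.

If $\N\psi\notin X$, then $\N\neg\N\psi\in X$ by the Negative Introspection axiom, and so $\neg\N\psi\in T\subseteq\omega$. Thus, for every formula $\psi$,
\begin{equation}\label{transfer}
\N\psi\in\omega\quad\text{implies}\quad\N\psi\in X.
\end{equation}
Conversely, if $\N\phi\notin\omega$, then $\N\neg\N\phi\in\omega$ by the same axiom. Hence, $\N\neg\N\phi\in X$ by~(\ref{transfer}), and so $\N\phi\notin X$ by the Truth axiom.
\end{proof}

\begin{lemma}\label{b lemma}
If $\omega,\omega'\in\Omega$ and $b(\omega)\subseteq\omega'$, then $b(\omega')=b(\omega)$.
\end{lemma}
\begin{proof}
It suffices to show that a blameless formula $\beta\notin\omega$ is not in $\omega'$. Since $\beta\notin\omega$, formula $\beta\to\A\beta$ belongs to $\omega$. By (B1), it belongs to $b(\omega)\subseteq\omega'$. Also, $\neg\A\beta\in\omega'$ because $\beta$ is blameless. Therefore, $\beta\notin\omega'$.
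\end{proof}

\begin{lemma}\label{A lemma}
For each $\omega\in\Omega$ and each formula $\phi$, $\A\phi\in\omega$ iff $\phi\in\omega$ and there is $\omega'\in\Omega$ such that $b(\omega')=b(\omega)$ and $\phi\notin\omega'$.
\end{lemma}
\begin{proof}
$(\Leftarrow):$ Since $\phi\notin\omega'$, formula $\phi\to\A\phi$ belongs to $\omega'$. By (B1), it belongs to $b(\omega')=b(\omega)\subseteq\omega$. Together with $\phi\in\omega$, this gives $\A\phi\in\omega$.

\smallskip
\noindent$(\Rightarrow):$ Let $\A\phi\in\omega$. Then $\phi\in\omega$ by the Truth axiom. It suffices to show that
$$T\cup b(\omega)\nvdash\phi.$$
Indeed, Lindenbaum's lemma then gives a set $\omega'\in\Omega$ that includes $b(\omega)$ and omits $\phi$, and $b(\omega')=b(\omega)$ by Lemma~\ref{b lemma}.

Suppose that $T\cup b(\omega)\vdash\phi$. Set $b(\omega)$ is nonempty because it contains $\phi\to\A\phi$. Thus, by the deduction theorem, $T\vdash\beta\to\phi$ for a conjunction $\beta$ of one or more members of $b(\omega)$. By Lemma~\ref{N lemma}, $\N(\beta\to\phi)\in\omega$. Hence, $\omega$ contains all three premises of the Strict Conditional axiom
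$$\N(\beta\to\phi)\to(\A\phi\to(\beta\to\A\beta)).$$
Therefore, $\A\beta\in\omega$. This is impossible because $\beta$ is blameless by (B2).
\end{proof}

\begin{lemma}[truth lemma]\label{truth}
For each formula $\phi$ and each $\omega\in\Omega$, $(b(\omega),\omega)\Vdash\phi$ iff $\phi\in\omega$.
\end{lemma}
\begin{proof}
We argue by induction on $\phi$, for all $\omega$ at once. Variables are covered by the definition of $\pi$, and the Boolean cases by the properties of maximal consistent sets.

By Lemma~\ref{N lemma} and Lindenbaum's lemma, $\N\psi\in\omega$ iff $\psi\in\omega'$ for all $\omega'\in\Omega$. By the induction hypothesis, this holds iff $\psi$ is true under every profile, which is item~4 of Definition~\ref{sat}.

By Lemma~\ref{A lemma} and the induction hypothesis, $\A\psi\in\omega$ iff $(b(\omega),\omega)\Vdash\psi$ and $(b(\omega),\omega')\nVdash\psi$ for some $\omega'\in\mathcal A_{b(\omega)}$, which is item~5 of Definition~\ref{sat}.
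\end{proof}

\subsection{Strong Completeness Theorem}

\begin{theorem}[Naumov and Tao]\label{main}
Let $X_0\subseteq\Phi$ and $\phi\in\Phi$. If $X_0\nvdash\phi$, then some game has a profile under which all formulae in $X_0$ are true and $\phi$ is false.
\end{theorem}
\begin{proof}
By Lindenbaum's lemma, there is a maximal consistent set $X\supseteq X_0$ with $\phi\notin X$. Form the game $G(X)$. The Truth axiom gives $T\subseteq X$, so $X\in\Omega$. By Lemma~\ref{truth}, profile $(b(X),X)$ is as required.
\end{proof}

This completes the proof of the main theorem. The argument has the following by-product.

\begin{corollary}\label{redundant}
Theorem~\ref{main} also holds for the system without the Unavoidability and the Conjunction axioms. Both axioms are derivable in that system.
\end{corollary}
\begin{proof}
Read $\vdash$, ``consistent'', and ``blameless'' in the smaller system. The proof of Theorem~\ref{main} never uses Unavoidability, and it uses Conjunction only through (B2). So it is enough to recover (B2). For any maximal consistent set $\omega$, the Necessitation rule and the Strict Conditional axiom show that
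\begin{equation}\label{excuse}
\text{if $\alpha\in\omega$ is blameless and $\vdash\alpha\to\psi$, then $\A\psi\notin\omega$.}
\end{equation}

Let $\beta$ and $\gamma$ be blameless, and let $\delta$ be $(\beta\to\A\beta)\vee(\gamma\to\A\gamma)$. Then $\vdash\delta\leftrightarrow\neg(\beta\wedge\gamma)$. By the Truth axiom, a maximal consistent set containing $\A\delta$ would contain one of the two disjuncts of $\delta$, contrary to (B1) and~(\ref{excuse}). Thus, $\delta$ is blameless by Lindenbaum's lemma, and so
$$\vdash(\delta\to\A\delta)\leftrightarrow(\beta\wedge\gamma).$$
By the Truth axiom again, a maximal consistent set containing $\A(\beta\wedge\gamma)$ would contain $\delta\to\A\delta$, contrary to (B1) and~(\ref{excuse}). Hence, $\beta\wedge\gamma$ is blameless.

The smaller system is therefore strongly complete. The two omitted axioms are valid by Lemma~\ref{sound}, so they are among its theorems.
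\end{proof}

The recovery of (B2) parallels the known fact that a monotone modality satisfying Truth and Negative Introspection is already an S5 modality.

\section{Conclusion}

We have reproved the strong completeness theorem of Naumov and Tao by taking sets of blameless formulae as the defender's actions. The two directions of Lemma~\ref{A lemma} show what the main axioms do. The No Blame axiom ensures that the attacker is blamed whenever she has an alternative, and the Strict Conditional axiom supplies an alternative whenever she is blamed. The argument depends on the attacker moving last, since otherwise the No Blame axiom can fail~\cite{nt}. It does not address the problem, posed in~\cite{nt}, of axiomatizing blameworthiness in arbitrary extensive form games.

\end{document}
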